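# The Query Exponent of Sample-Wise Constrained Generation with Gaussian Data and Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much feedback a generative model needs during training if its samples must later satisfy a constraint with probability $b$, without further oracle calls. We take Gaussian data in $\mathbb R^d$ and an unknown convex constraint set whose Gaussian measure is bounded below. We allow $2$-Wasserstein error $(1-\rho)\sqrt d$ for a fixed $\rho\in(0,1)$. As $b\to1$, we prove that every training-time method, including Primal-Dual Flow Matching (PDFM), needs
$$d\,(1-b)^{-\rho^2/(1-\rho^2)+o(1)}$$
membership queries in the worst case, provided $d$ exceeds a constant multiple of $\log^2\frac1{1-b}$. The same bound holds for the number of bits in the model. We also give a polynomial-time method that attains this exponent for query budgets $B\le d^2$. In that range, the optimal violation probability is $(B/d)^{-(\rho^{-2}-1)+o(1)}$ as $B/d\to\infty$. The upper bound rests on a dimension-free theorem about sections of convex sets, whose exponent is attained by the cube.

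## 1 Introduction

In scientific uses of generative models, each sample often has to pass an external test, such as a valency check for a molecule or a solver residual for a simulated trajectory. Such tests can be expensive, so it is attractive to use them only during training. PDFM (Huan, Lu and Aeron, 2026) does this with binary feedback and lets the user prescribe the satisfaction rate $b$. Its guarantees assume a sufficiently expressive model and a nearly optimal primal step. They leave open how large the model must be, and how many tests must be run, as $b$ approaches one.

**Related work:** Earlier results fall into two groups. (a) *Methods* enforce constraints during training (Liu et al., 2023; Feng et al., 2025; Huan et al., 2026) or during inference (Christopher et al., 2024). (b) *Complexity bounds* concern generation with validity queries (Hanneke et al., 2018; Rittler and Chaudhuri, 2024) or learning the constraint set itself, which takes $2^{\Omega(\sqrt d)}$ examples for convex sets (Klivans et al., 2008). A generator can move its samples, so it need not learn the set. Appendix A gives a fuller comparison and credits the ideas we use.

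For Gaussian data and convex constraints of measure bounded below, we make the following **main contributions**:

1. We prove a lower bound on the queries and model size of every training-time method (Theorem 3.2). It implies that a total variation guarantee of the kind proved for PDFM cannot be met together with rate $b$ at cost polynomial in $d$ and $1/(1-b)$ (Corollary 3.3).
2. We give a method with the same exponent (Theorem 4.3). This determines the optimal scaling of the violation probability for budgets up to $d^2$ (Corollary 4.4).
3. We show that the sampler needs to remove only $(1-b)^{-\rho^2/(1-\rho^2)+o(1)}$ directions from a Gaussian of standard deviation $\rho$, in any dimension. The cube requires this many (Proposition 5.1).

## 2 Oracle-Constrained Generation Setup

Let $\gamma$ be the standard Gaussian measure, $Z\sim\gamma$, and $\mathcal C\subset\mathbb R^d$ the constraint set. Given a data distribution $Q$, Huan et al. minimize $\mathrm{KL}(Q\|P)$ subject to $P(\mathcal C)\ge b$. The optimum is $P^*=Q$ when $Q(\mathcal C)\ge b$. Otherwise, by their Lemma 2.2,
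$$P^*=b\,Q(\cdot\mid\mathcal C)+(1-b)\,Q(\cdot\mid\mathcal C^c).$$

**Assumption 2.1.** *The set $\mathcal C$ is closed and convex, with $\gamma(\mathcal C)\ge q$ for a known $q\in(0,1)$. The data distribution is $Q=\gamma$ or $Q=\gamma(\cdot\mid\mathcal C)$.*

In every case $P^*$ has density at most $1/q$ with respect to $\gamma$. Talagrand's inequality, (T4) in Appendix B, then gives
$$qP^*\le\gamma,\qquad W_2(P^*,\gamma)\le\sqrt{2\log(1/q)}.\tag{1}$$

### 2.1 Data Regimes and Training Objective

The two choices of $Q$ describe partly feasible and fully feasible training data. A *training-time method* is a randomized procedure that returns a distribution $P$, which is then sampled without access to $\mathcal C$. Its *cost* is the worst-case number of membership queries plus samples from $\gamma(\cdot\mid\mathcal C)$. Samples from $\gamma$ are free.

A method is **$(\rho,b)$-accurate** if, for every $\mathcal C$ in Assumption 2.1, with probability at least $2/3$ its output satisfies
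$$P(\mathcal C)\ge b,\qquad W_2(P,P^*)\le(1-\rho)\sqrt d.\tag{2}$$
Thus $1-\rho$ is the permitted root-mean-square error per coordinate. It equals the error made by replacing $Z$ with $\rho Z$.

We also consider *$B$-bit methods*. Such a method has unrestricted access to $\mathcal C$, but selects its output from a list of at most $2^B$ distributions. The list may depend on the random seed but not on $\mathcal C$. This covers every model whose trained parameters fit in $B$ bits. It also covers distance, gradient and projection oracles whose answers total $B$ bits.

Throughout,
$$\delta=1-b,\qquad L=\log(1/\delta),\qquad \alpha(\rho)=\frac{\rho^2}{1-\rho^2}.$$
The letters $A$ and $c$ denote positive constants that may change between lines. They depend only on the fixed parameters of each statement, never on $d$, $\delta$ or $\mathcal C$. The same applies to the phrase "$\delta$ sufficiently small".

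## 3 Lower Bound for Training-Time Methods

The hard constraints are intersections of random slabs. The next lemma shows that a sampler close to $\gamma$ can avoid the tails of only an exponentially small fraction of slabs. Let $\sigma$ be the uniform distribution on the unit sphere, and let $p(s)=\mathbb P(|Z_1|\ge s)$.

**Lemma 3.1.** *Fix $0<\rho_1<\rho_2<1$ and $c_0\in(0,1]$. There are $A,c>0$ such that the following holds for $s\ge A$ and $d\ge As^4$. Let $(X,Z)$ be a random pair with $Z\sim\gamma$ and*
$$\mathbb P\big(|X-Z|\le(1-\rho_2)\sqrt d\big)\ge c_0.\tag{3}$$
*For a unit vector $\theta$, put*
$$v(\theta)=\mathbb P\big(|\langle\theta,X\rangle|>\rho_1s\ \big|\ |\langle\theta,Z\rangle|\ge s\big).$$
*Then $\sigma\{\theta:v(\theta)<c\}\le\exp(-cd/s^4)$.*

**Theorem 3.2.** *Fix $\rho,q\in(0,1)$ and $\kappa>0$. Under Assumption 2.1, if $\delta$ is sufficiently small and $d\ge AL^2$, every $(\rho,b)$-accurate method has cost at least*
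$$d\,\delta^{-\alpha(\rho)+\kappa}.$$
*The same lower bound holds for $B$ in every $(\rho,b)$-accurate $B$-bit method.*

The bound has two factors. About $\delta^{-\alpha(\rho)}$ slabs can together leave Gaussian measure $q$ while still rejecting $\rho Z$ with probability above $\delta$. Each slab then costs about $d$ bits to protect against. The proofs for this section are in Appendix C.

**Corollary 3.3.** *Fix $q,\eta\in(0,1)$ and $a>0$, and replace the Wasserstein condition in (2) by $\|P-P^*\|_{\mathrm{TV}}\le1-\eta$. If $\delta$ is sufficiently small and $d\ge AL^2$, then the cost, or the number of bits, is at least $d\,\delta^{-a}$. In particular, no bound polynomial in $d$ and $1/\delta$ is possible.*

## 4 Gradient-Span Sampling for Constrained Generation

We first describe the principle behind the method, then implement it with membership queries, and finally state its guarantees.

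### 4.1 Theoretical Principle

The sampler shrinks a Gaussian vector by $\rho$ and removes the span of the constraint normals found during training. To analyze it, we must show that directions rarely seen in training cause few violations.

Define the noise operator $U_\rho f(x)=\mathbb E f(\rho x+\sqrt{1-\rho^2}\,Z)$. For convex $F$, Jensen's inequality gives $F(\rho x)\le U_\rho F(x)$. It therefore suffices to control the gradient $\rho\,U_\rho\nabla F$ in the remaining directions.

**Proposition 4.1.** *Fix $\rho\in(0,1)$ and $K,\kappa>0$, and let $p>0$ be sufficiently small. Let $\psi$ be a Borel vector field on $\mathbb R^d$ with $|\psi|\le1$ that takes at most $p^{-K}$ values. If*
$$\mathbb E\,\psi(Z)\psi(Z)^\top\preceq p^{\alpha(\rho)+\kappa}I,$$
*then*
$$\gamma\Big\{x:|U_\rho\psi(x)|>\frac1{\log(1/p)}\Big\}<p.$$

The proposition needs no preferred basis and no sparsity of $\psi$. In its proof, given in Appendix D, the exponent arises as the series $\rho^2+\rho^4+\cdots$ from repeated use of hypercontractivity.

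### 4.2 Implementation with a Membership Oracle

Suppose $\mathcal C$ contains the ball of radius $q/2$ about a point $z$. Put $\Lambda=2/q$, and let $T$ be the polar of $\mathcal C-z$. The gauge
$$F_0(x)=\inf\{t>0:z+(x-z)/t\in\mathcal C\}=\max_{\theta\in T}\langle\theta,x-z\rangle\tag{4}$$
is convex and $\Lambda$-Lipschitz, and $\mathcal C=\{F_0\le1\}$. One membership query compares $F_0(x)$ with any positive number.

**Lemma 4.2.** *Let $|y|,|z|\le A$, let $E$ be a subspace, and put $F(x)=F_0(y+x)$ for $x\in E$. For $\zeta\in(0,1/2)$, there is a deterministic routine returning $\widehat D(x)\in E$ with $|\widehat D(x)|\le\Lambda$ and*
$$\mathbb E|\widehat D(Z)-\nabla F(Z)|^2\le\zeta^2,$$
*where $Z$ is standard Gaussian on $E$. Its expected number of queries at $Z$ is $O(d\log(1/\zeta))$.*

**Algorithm 1: Gradient-span sampling**

**Input:** $\rho,b,q,\kappa$. Choose $\tau>0$ so that $\rho_+=(1+4\tau)\rho<1$ and $\alpha(\rho_+)\le\alpha(\rho)+\kappa/4$.

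1. Let $z$ be the mean of $\lceil400d/q^3\rceil$ feasible samples, obtained by rejection from $\gamma$.
2. Let $V_0$ be the span of estimated gradients of $F_0$ at $k_0$ Gaussian points. Put $E=V_0^\perp$.
3. Let $y$ be the projection onto $V_0$ of a fresh feasible sample. Put $F=F_0(y+\cdot)$ on $E$.
4. Let $V$ be the span of estimated gradients of $F$ at $n$ Gaussian points of $E$.
5. Let $\Pi$ project onto $E\cap V^\perp$, and put $x_0=z+(y-z)/(1+4\tau)$.

**Output:** the law of $x_0+\rho\Pi Z$.

Appendix E specifies the constant $k_0$, the number $n$, and the gradient accuracies. The output is a flow model: the straight paths from $Z$ to $x_0+\rho\Pi Z$ do not meet before time one, and they define an affine velocity field.

### 4.3 Constraint Guarantees

**Theorem 4.3.** *Fix $\rho,q\in(0,1)$ and $\kappa>0$, and let $\delta$ be sufficiently small. Under Assumption 2.1, in every dimension, Algorithm 1 can be run with at most $d\,\delta^{-\alpha(\rho)-\kappa}$ membership queries and $\mathrm{poly}(d,1/\delta)$ real arithmetic operations. With probability at least $2/3$,*
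$$|x_0|\le A,\qquad \dim\ker\Pi\le\delta^{-\alpha(\rho)-\kappa},\qquad \mathbb P(x_0+\rho\Pi Z\in\mathcal C)\ge b.$$

Removing $o(d)$ directions costs $o(\sqrt d)$ in Wasserstein distance. Theorem 4.3 therefore matches Theorem 3.2 whenever the budget is at most $d^2$.

**Corollary 4.4.** *Fix $\rho,q\in(0,1)$. Let $\delta^*(B,d)$ be the infimum of the $\delta$ for which a $(\rho,1-\delta)$-accurate method of cost at most $B$ exists. As $B/d\to\infty$, uniformly over $B\le d^2$,*
$$\delta^*(B,d)=(B/d)^{-(\rho^{-2}-1)+o(1)}.$$

## 5 Illustrative Example and Consequences

### 5.1 Cube Constraints

Theorem 4.3 contains a purely geometric statement. Every convex set of Gaussian measure at least $q$ has an affine section, of codimension independent of $d$, that captures all but $\delta$ of a Gaussian with standard deviation $\rho$. The exponent in the codimension is optimal.

**Proposition 5.1.** *Fix $\rho,q\in(0,1)$ and $\kappa>0$. For sufficiently small $\delta$ there is a cube $\mathcal C=[-r,r]^N$ with $\gamma(\mathcal C)\ge q$ and the following property. For every $x_0$ and every orthogonal projection $\Pi$,*
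$$\mathbb P(x_0+\rho\Pi Z\in\mathcal C)\ge1-\delta\quad\Longrightarrow\quad\dim\ker\Pi\ge\delta^{-\alpha(\rho)+\kappa}.$$

### 5.2 Consequences for PDFM

PDFM sees $\mathcal C$ through the labels used for its feasibility predictor and its dual updates. Theorem 3.2 bounds the total number of these labels and feasible training samples, for any architecture and optimizer. The asymptotic exponents are as follows.

| Error per coordinate $1-\rho$ | 0.5 | 0.3 | 0.1 | 0.05 |
|---|---|---|---|---|
| Exponent of $1/(1-b)$ in the cost | 0.33 | 0.96 | 4.26 | 9.26 |

The bit bound also limits how small a sufficiently expressive velocity family can be, even when $\mathcal C$ is known exactly. By Corollary 3.3, the total variation guarantees in Theorems 3.5 and 4.5 of Huan et al. cannot be strengthened to deliver rate $b$ with polynomial resources. In contrast, rejection from $\gamma$ at inference time gives feasible samples with at most $1/q$ expected queries each.

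## 6 Conclusion

We determined the exponent that links training feedback to constraint satisfaction for Gaussian data, convex constraints and budgets up to $d^2$. The lower bound also holds for larger budgets, where we do not know whether it is attained. The results are worst-case and asymptotic. The matching sampler guarantees only Wasserstein fidelity, and we do not claim that PDFM itself attains the exponent.

## Appendix A Related work

### A.1 Constrained Generation

Huan et al. (2026) and Wang et al. (2026) train flows toward a prescribed feasibility probability. Hanneke et al. (2018) and Rittler and Chaudhuri (2024) bound validity queries in terms of a finite model class or the VC dimension of the constraints. Convex sets have infinite VC dimension for $d\ge2$. Sampling at reduced temperature is an established practice (Kingma and Dhariwal, 2018).

### A.2 Convex Sets in Gaussian Space

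Klivans et al. (2008), De and Servedio (2019), and Pesenti et al. (2026) study classification. Random intersections of halfspaces or slabs are standard hard instances there, following Nazarov (2003). Lemma 3.1 must additionally handle samplers that move every point by a distance of order $\sqrt d$.

De et al. (2024) approximate Gaussian suprema, and hence norms, using a dimension-free number of directions. Gorodzha et al. (2026) apply a strengthening due to Nadimpalli. For failure probability $\delta$, the classical argument removes the span of a Sudakov net and applies Gaussian concentration. That gives codimension $\delta^{-O((1-\rho)^{-2})}$. Theorem 4.3 improves the order of the exponent to $(1-\rho)^{-1}$ and identifies its exact value.

### A.3 Techniques

Proposition 4.1 is a basis-free relative of the hypercontractive arguments of Kahn et al. (1988) and Benjamini et al. (1999). Its random-walk proof adapts the comparison of large eigenvalues with small-set expansion in Arora et al. (2010). Spans of sampled gradients and their Poincaré analysis come from active subspaces (Constantine et al., 2014). Lemma 4.2 follows the finite-difference idea of Lee et al. (2018). Section E.4 adapts the covariance approach to concentration of Bobkov et al. (2001).

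## Appendix B Notation and Standard Tools

We write $\Pi_E$ for orthogonal projection onto $E$, and use $\gamma$ also for the standard Gaussian on a subspace. For $s\ge1$ we have $p(s)\asymp e^{-s^2/2}/s$.

**(T1) Sudakov's inequality** (Ledoux and Talagrand, 1991). If $\mathbb E\sup_{\theta\in T}\langle\theta,Z\rangle\le w$, then $T$ can be partitioned into at most $\exp(A_0w^2/\varepsilon^2)$ Borel cells of diameter at most $\varepsilon$, with $A_0$ universal. The same then holds for every orthogonal projection of $T$.

**(T2) Hypercontractivity** (Nelson, 1973). For $a>0$, $\|U_\rho f\|_{L^{1+a}(\gamma)}\le\|f\|_{L^{1+\rho^2a}(\gamma)}$.

**(T3) Covariance identity** (Bobkov et al., 2001). For Lipschitz $f,G$,
$$\mathrm{Cov}_\gamma(f,G)=\int_0^1\mathbb E\langle\nabla f(Z),\nabla G(Z_t)\rangle\,dt,$$
where $Z_t$ is a standard Gaussian vector with correlation $t$ to $Z$. This implies the Poincaré inequality $\mathrm{Var}_\gamma G\le\mathbb E|\nabla G|^2$.

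**(T4) Transport inequality** (Talagrand, 1996). $W_2(P,\gamma)^2\le2\,\mathrm{KL}(P\|\gamma)$.

**(T5) Spherical concentration** (Ledoux, 2001). A $1$-Lipschitz function on the unit sphere of $\mathbb R^d$ exceeds its mean by $t$ with probability at most $e^{-(d-2)t^2/2}$.

## Appendix C Proofs for the Lower Bounds

### C.1 Proof of Lemma 3.1

Write $p=p(s)$ and $r=\rho_1s$.

**Step 1: fixing a small component of $\theta$ does not help.** Let $E$ be a subspace of dimension at most $d/(4s^2)$, and let $a\in E$ with $|a|\le1/s$. Let $\theta=a+\theta'$, where $\theta'$ is uniform on the sphere of radius $\sqrt{1-|a|^2}$ in $E^\perp$ and independent of $(X,Z)$. We claim that
$$\mathbb E\,v(\theta)\ge\zeta\tag{5}$$
for a constant $\zeta\in(0,1]$.

Let $X',Z'$ be the projections of $X,Z$ onto $E^\perp$. By (3) and Chebyshev's inequality, for large $A$ the conditions
$$|X-Z|\le(1-\rho_2)\sqrt d,\qquad|\langle a,Z\rangle|\le\frac2{s\sqrt{c_0}},\qquad|Z'|^2\ge d(1-s^{-2})$$
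hold together with probability at least $c_0/2$. Fix such a pair and write $X'=\lambda Z'+H$ with $H\perp Z'$. For large $s$,
$$\lambda\ge1-\frac{|X-Z|}{|Z'|}\ge1-\frac{1-\rho_2}{\sqrt{1-s^{-2}}}>\rho_1.$$

Choose $\xi\in\{\pm1\}$ with $\xi\langle a,X\rangle\ge0$. If
$$\xi\langle\theta',Z'\rangle\ge s+\frac2{s\sqrt{c_0}}\qquad\text{and}\qquad\xi\langle\theta',H\rangle\ge0,\tag{6}$$
then $|\langle\theta,Z\rangle|\ge s$ and $|\langle\theta,X\rangle|>r$. Given the first condition, the second has probability at least $1/2$, by reflection across $H^\perp$.

Let $k=\dim E^\perp$, and let $u$ be uniform on the unit sphere of $\mathbb R^k$. Since $|\theta'||Z'|\ge(1-s^{-2})\sqrt k$, the first condition in (6) has probability at least $\mathbb P(\sqrt k\,u_1\ge s')$, where $s'=s+O(1/s)$. The density of $\sqrt k\,u_1$ is $c_k(1-t^2/k)^{(k-3)/2}$, with $c_k\to(2\pi)^{-1/2}$. For $t^2\le k/2$ this is at least $c\exp(-t^2/2-t^4/(2k))$. Integrating over $[s',s'+1/s]$ and using $d\ge As^4$ gives at least $cp$.

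The joint probability of $|\langle\theta,Z\rangle|\ge s$ and $|\langle\theta,X\rangle|>r$ is therefore at least $cp$. It equals $p\,\mathbb Ev(\theta)$, which proves (5).

**Step 2: a moment bound.** Put $m=\lfloor d/(20s^4)\rfloor$. Take $\theta\sim\sigma$ and copies $(X_i,Z_i)_{i\le m}$ of $(X,Z)$, all independent. Define
$$\mathcal B_i=\{|\langle\theta,Z_i\rangle|\ge s,\ |\langle\theta,X_i\rangle|\le r\},\qquad E_j=\mathrm{span}\{X_i,Z_i:i\le j\}.$$
Then $\mathbb P(\bigcap_i\mathcal B_i)=p^m\,\mathbb E(1-v(\theta))^m$.

Let $\Omega_j=\mathcal B_1\cap\dots\cap\mathcal B_j\cap\{|\Pi_{E_j}\theta|\le1/s\}$. This event is determined by the first $j$ pairs and $\Pi_{E_j}\theta$. Conditionally on these, the rest of $\theta$ is uniform on its sphere. Since $\Omega_{j+1}\subset\Omega_j\cap\mathcal B_{j+1}$, (5) gives
$$\mathbb P(\Omega_{j+1})\le p(1-\zeta)\,\mathbb P(\Omega_j).$$

The space $E_m$ is independent of $\theta$ and has dimension at most $d/(4s^2)$. Hence (T5) gives $\mathbb P(|\Pi_{E_m}\theta|>1/s)\le e^{-d/(10s^2)}$. Using $p\ge e^{-s^2}$,
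$$\mathbb E(1-v(\theta))^m\le(1-\zeta)^m+e^{ms^2-d/(10s^2)}\le2e^{-\zeta m}.$$
Markov's inequality yields $\sigma\{v<\zeta/4\}\le2e^{-\zeta m/2}$. This is at most $\exp(-cd/s^4)$ for large $A$. ∎

### C.2 Proof of Theorem 3.2

**Reduction to bits.** Consider a method of cost $B_0$. Simulate its feasible samples by rejection, and stop after $\lceil10B_0/q\rceil$ queries in total. By Markov's inequality it still succeeds with probability above $1/2$. Once the seed is fixed, the binary answers determine the output. It therefore suffices to treat $B$-bit methods that succeed with probability at least $1/2$.

**The hard sets.** Choose $\rho_1<\rho_2<\rho$ with $\alpha(\rho_1)>\alpha(\rho)-\kappa/2$. Define $s,r,N$ by
$$\tfrac12(1-\rho_1^2)s^2=L-\log L,\qquad r=\rho_1s,\qquad N=\lfloor(1-q)/p(r)\rfloor.$$
For small $\delta$,
$$s^2\asymp L,\qquad N\ge\delta^{-\alpha(\rho)+\kappa/2},\qquad Np(s)\asymp\delta L.\tag{7}$$
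Draw $\theta_1,\dots,\theta_N$ independently from $\sigma$, and put
$$\mathcal C=\{x:|\langle\theta_i,x\rangle|\le r\text{ for all }i\}.$$
By a union bound, every such set has $\gamma(\mathcal C)\ge q$.

Fix $\chi>0$ with $(1+\chi)^{-1}-\rho_1^2\ge\frac34(1-\rho_1^2)$. By (T5) and $d\ge AL^2$, with probability $1-o(1)$ all distinct pairs satisfy $|\langle\theta_i,\theta_j\rangle|\le\chi$. If $|\langle\theta_i,Z\rangle|$ and $|\langle\theta_j,Z\rangle|$ are both at least $s$, then $|\langle\theta_i\pm\theta_j,Z\rangle|\ge2s$ for one choice of sign. For such nearly orthogonal directions, therefore,
$$\sum_{i<j}\mathbb P\big(|\langle\theta_i,Z\rangle|\ge s,\ |\langle\theta_j,Z\rangle|\ge s\big)\le4N^2e^{-s^2/(1+\chi)}\le As^2(\delta L)^{3/2}=o(\delta).\tag{8}$$

**One output.** Fix a distribution $P$ that satisfies (2) for at least one admissible set. By (1),
$$W_2(P,\gamma)\le(1-\rho)\sqrt d+\sqrt{2\log(1/q)}.$$
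Markov's inequality gives a coupling $(X,Z)$ of $P$ and $\gamma$ that satisfies (3) with a constant $c_0$. This coupling depends only on $P$.

Suppose that (8) holds and that at least $N/2$ directions have $v(\theta_i)\ge c$. Apply Bonferroni's inequality to the events $\{|\langle\theta_i,X\rangle|>r,\ |\langle\theta_i,Z\rangle|\ge s\}$. By (7),
$$P(\mathcal C^c)\ge\tfrac c2Np(s)-o(\delta)>\delta.$$
So, when (8) holds, $P$ can succeed only if at least $N/2$ directions have $v(\theta_i)<c$. By Lemma 3.1 and independence, for large $A$ this has probability at most
$$2^N\exp\big(-cdN/(2s^4)\big)\le\exp(-c'dN/s^4).$$

**All outputs.** Fix the seed and take a union bound over the list. Averaging over the seed, the success probability on the random set is at most $o(1)+2^B\exp(-c'dN/s^4)$. Hence $B\ge cdN/L^2$. By (7), this exceeds $d\,\delta^{-\alpha(\rho)+\kappa}$ by a factor tending to infinity, which also absorbs the constant lost in the reduction. ∎

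### C.3 Proof of Corollary 3.3

By (1), the common mass of $P$ and $\gamma$ is at least $q\eta$. They therefore have a coupling with $X=Z$ with probability at least $q\eta$, and (3) holds for every $\rho_2<1$. Section C.2 used the Wasserstein condition only to obtain (3). Apply that argument with $\alpha(\rho)-\kappa\ge a$. Taking $d=\lceil AL^2\rceil$ and $a$ large rules out any given polynomial. ∎

### C.4 Proof of Proposition 5.1

Take $\rho_1,s,r,N,\chi$ from Section C.2. Suppose $k=\dim\ker\Pi<\delta^{-\alpha(\rho)+\kappa}$, so that $k=o(N)$. Fix a small constant $\varepsilon>0$.

The squared entries of $I-\Pi$ sum to $k$. After deleting at most $2k/\varepsilon^2$ indices, every remaining entry has absolute value at most $\varepsilon$. For the remaining indices put $u_i=\Pi e_i/|\Pi e_i|$. If $\varepsilon$ is small enough, then $|\langle u_i,u_j\rangle|\le\chi$ for $i\ne j$, and $\rho|\Pi e_i|>\rho_1$.

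Choose signs $\xi_i$ with $\xi_i(x_0)_i\ge0$. The event $\xi_i\langle u_i,Z\rangle\ge s$ has probability $p(s)/2$ and forces $x_0+\rho\Pi Z\notin\mathcal C$. By (8) and Bonferroni's inequality, the violation probability is at least $Np(s)/4-o(\delta)>\delta$. ∎

## Appendix D Proof of Proposition 4.1

Put $\ell=\log(1/p)$ and $S=\{|U_\rho\psi|>1/\ell\}$. Suppose, for a contradiction, that $\gamma(S)\ge p$.

Let $X\sim\gamma(\cdot\mid S)$ and $Y=\rho X+\sqrt{1-\rho^2}\,Z$, with $Z$ independent of $X$. Then $Y$ has density $\omega=U_\rho\mathbf 1_S/\gamma(S)$ with respect to $\gamma$. Form the stationary Markov chain
$$Y_0,\ X_1,\ Y_1,\ \dots,\ X_m,\ Y_m$$
by alternately sampling the two conditional laws of $(X,Y)$. We bound $\mathbb E\langle\psi(Y_0),\psi(Y_m)\rangle$ from both sides, for a constant $m$ chosen below.

### D.1 Lower Bound on the Correlation

Let $H\varphi(x)=\mathbb E[\varphi(Y)\mid X=x]=U_\rho\varphi(x)$. The transition operator of $(Y_j)$ is $R=H^*H$, a positive semidefinite contraction on $L^2(\omega\gamma)$. Moreover,
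$$\langle\psi,R\psi\rangle=\mathbb E|U_\rho\psi(X)|^2\ge\ell^{-2}.$$
The spectral measure of $\psi$, summed over coordinates, has mass $\mathbb E|\psi(Y)|^2\le1$. Jensen's inequality gives
$$\mathbb E\langle\psi(Y_0),\psi(Y_m)\rangle=\langle\psi,R^m\psi\rangle\ge\ell^{-2m}.\tag{9}$$

### D.2 Upper Bound on the Correlation

Let $J=\psi(Y_0)$ and $\pi(v)=\mathbb P(J=v)$. Call a state $W$ of the chain *$(M,\varepsilon)$-bounded* if there is an event $\Omega$, determined by the chain up to and including $W$, such that
$$\mathbb P(\Omega)\ge1-\varepsilon,\qquad\mathbb P(\Omega,\ J=v,\ W\in\cdot)\le M\pi(v)\gamma(\cdot)\quad\text{for all }v.$$
Fix $a>0$ and $\zeta\in(0,1)$. Put $M_0=p^{-K}$ and $\lambda=\rho^2(1+a)/(1+\rho^2a)<1$.

**(i) $X_1$ is $(M_0/(\zeta p),\zeta)$-bounded.** Take $\Omega=\{\pi(J)\ge\zeta/M_0\}$. Its complement has probability at most $\zeta$, because $J$ takes at most $M_0$ values. The law of $X_1$ is at most $\gamma/p$, which gives the bound.

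**(ii) If $X_j$ is $(M,\varepsilon)$-bounded, then $Y_j$ is $(M^\lambda\zeta^{-1/a},\varepsilon+\zeta)$-bounded.** Let $f_v$ be the $\gamma$-density of $\mathbb P(\Omega,\ X_j\in\cdot\mid J=v)$. Then $f_v\le M$ and $\int f_v\,d\gamma\le1$. By the Markov property, the corresponding density for $Y_j$ is $U_\rho f_v$. By (T2),
$$\int(U_\rho f_v)^{1+a}\,d\gamma\le\Big(\int f_v^{1+\rho^2a}\,d\gamma\Big)^{\frac{1+a}{1+\rho^2a}}\le M^{a\lambda}.$$
So the density $U_\rho f_v$ carries mass at most $\zeta$ where it exceeds $M^\lambda\zeta^{-1/a}$. Remove from $\Omega$ the event that $U_\rho f_J(Y_j)$ exceeds this level.

**(iii) If $Y_j$ is $(M,\varepsilon)$-bounded, then $X_{j+1}$ is $(M/(\zeta p),\varepsilon+\zeta)$-bounded.** Remove the event $\omega(Y_j)<\zeta$, whose probability is $\int_{\omega<\zeta}\omega\,d\gamma\le\zeta$. Given $J=v$, the remaining measure of $Y_j$ is at most $(M/\zeta)\,\omega\gamma$. The next transition maps $\omega\gamma$ to $\gamma(\cdot\mid S)\le\gamma/p$.

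By induction, $Y_m$ is $(M_m,2m\zeta)$-bounded, where $M_j=(M_{j-1}/(\zeta p))^\lambda\zeta^{-1/a}$. Summing the geometric series,
$$\log M_m\le\lambda^mK\ell+\frac{\lambda\ell+(1+1/a)\log(1/\zeta)}{1-\lambda}.$$
As $a\to0$, $\lambda/(1-\lambda)\to\alpha(\rho)$. Choose first $a$ small, then $m$ large, and then $\zeta=p^c$ with $c$ small, so that $M_m\le p^{-\alpha(\rho)-\kappa/2}$. The constants $a,m,c$ depend only on $\rho,K,\kappa$.

By Cauchy–Schwarz on $\Omega$ and the second-moment hypothesis,
$$\mathbb E\langle J,\psi(Y_m)\rangle\le2m\zeta+\Big(M_m\sum_v\pi(v)\,\mathbb E\langle v,\psi(Z)\rangle^2\Big)^{1/2}\le2mp^c+p^{\kappa/4}.$$
For small $p$ this contradicts (9). ∎

## Appendix E Proofs for the Constraint Guarantees

### E.1 Proof of Lemma 4.2

Fix an orthonormal basis $(e_j)$ of $E$. Put $h=\zeta^2/(8\Lambda^2d)$ and
$$D_j(x)=\frac{F(x+he_j)-F(x)}h.$$
By convexity, $\partial_jF(x)\le D_j(x)\le\partial_jF(x+he_j)$ almost everywhere. The laws of $Z$ and $Z+he_j$ are within total variation distance $h/2$. Hence $\mathbb E|D_j-\partial_jF|\le\Lambda h$. Since $|D_j-\partial_jF|\le2\Lambda$,
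$$\mathbb E|D-\nabla F|^2\le2\Lambda^2hd=\zeta^2/4.$$

Use bisection to find $\widehat F$ within $h\zeta/(4\sqrt d)$ of $F(x)$. This takes $O(\log(d/\zeta)+\log(2+|x|))$ queries. For each $j$, locate $(F(x+he_j)-\widehat F)/h$ within $\zeta/(4\sqrt d)$, by doubling outward from zero and then bisecting. This takes $O(\log(2+\sqrt d\,|D_j|/\zeta))$ queries. Comparisons with nonpositive levels need no query, because $F\ge0$.

The resulting vector is within $\zeta/2$ of $D(x)$. Project it onto the ball of radius $\Lambda$, which does not increase its distance from $\nabla F(x)$. Finally, $d^{-1}\sum_j\sqrt d\,|D_j|\le|D|$ and $\mathbb E|D|\le\Lambda+1$. Concavity of the logarithm gives the stated expected cost. ∎

### E.2 Bound on $\mathbb EF$

**The center.** Let $z_0=\mathbb E[Z\mid Z\in\mathcal C]$. For a unit vector $u$, the conditional density of $\langle u,Z\rangle$ is at most $1/(q\sqrt{2\pi})$. A nonnegative variable with density at most $M$ has mean at least $1/(2M)$. Therefore
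$$\sup_{x\in\mathcal C}\langle u,x\rangle-\langle u,z_0\rangle\ge q\sqrt{2\pi}/2\ge q,$$
and $\mathcal C$ contains the ball of radius $q$ about $z_0$. Also $|z_0|\le q^{-1/2}$, by Cauchy–Schwarz.

Since $\mathbb E[|Z|^2\mid Z\in\mathcal C]\le d/q$, Step 1 gives $\mathbb E|z-z_0|^2\le q^2/400$. Thus $|z-z_0|\le q/2$ with probability at least $0.99$. Fix such a $z$, so that (4) applies.

By the Poincaré inequality and $\gamma(F_0\le1)\ge q$, we have $\mathbb EF_0\le1+\Lambda/\sqrt q$. Consequently
$$\mathbb E\sup_{\theta\in T}\langle\theta,Z\rangle\le\mathbb EF_0+\Lambda|z|\le A.\tag{10}$$

**The first subspace.** By (T1), partition $T$ into at most $N_0=\exp(A/\varepsilon^2)$ cells of diameter at most $\varepsilon$. The gradient at a fresh Gaussian point falls in a cell missed by all $k_0$ training gradients with probability at most $N_0/k_0$. If Step 2 uses gradient accuracy $\zeta_0$, then
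$$\mathbb E|\Pi_E\nabla F_0(Z)|^2\le2\varepsilon^2+2k_0\zeta_0^2+\Lambda^2N_0/k_0,$$
where the expectation includes the choice of $E$. Choose the constants $\varepsilon,k_0,\zeta_0$, in that order, to make this at most $q\tau^2/100$.

For $v\in V_0$, put $\bar F(v)=\mathbb EF_0(v+\Pi_EZ)$. The Poincaré inequality on $E$ gives
$$\mathbb E\big(F_0(Z)-\bar F(\Pi_{V_0}Z)\big)^2\le q\tau^2/100.$$
The feasible sample in Step 3 has law at most $\gamma/q$ and satisfies $F_0\le1$. By Markov's inequality, $\bar F(y)\le1+\tau$ with probability at least $0.99$. Also $\mathbb E|y|^2\le k_0/q$. Hence, with probability at least $0.98$,
$$\mathbb EF\le1+\tau,\qquad|y|\le A.\tag{11}$$
Fix such an outcome. Sections E.3 and E.4 take place inside $E$.

### E.3 Bound on $|\Pi U_{\rho_+}\nabla F|$

Set
$$p=\delta/L^2,\qquad n_0=p^{-\alpha(\rho_+)-\kappa/4},\qquad k=\lceil4\Lambda^4n_0L^2\rceil,\qquad n=k\lceil3L\rceil,$$
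and use gradient accuracy $k^{-1/2}$ in Step 4. Let $\Sigma=\mathbb E\,\nabla F\,\nabla F^\top$, and let $W$ be the span of its eigenvectors with eigenvalue above $1/n_0$.

**Directions in $W$.** Fix $u\in W$ with $|u|\le\Lambda$. Put $h_u=\langle\Sigma^{-1}u,\nabla F\rangle$, with the inverse taken on $W$. Then
$$\mathbb E[h_u\nabla F]=u,\qquad\mathbb Eh_u^2\le n_0\Lambda^2.$$
For one batch of $k$ training points, the vector $\widehat u=k^{-1}\sum_ih_u(Z_i)\widehat D(Z_i)$ lies in $V$. Its squared bias is at most $n_0\Lambda^2/k$, and its variance is at most $n_0\Lambda^4/k$. Thus $\mathbb E|\widehat u-u|^2\le1/(2L^2)$.

Each batch therefore approximates $u$ within $1/L$ with probability at least $1/2$. There are $\lceil3L\rceil$ independent batches, so
$$\mathbb P(|\Pi u|>1/L)\le2^{-3L}\le\delta^2.$$
Apply this to $u=\Pi_WU_{\rho_+}\nabla F(x)$ for each $x$. By Fubini's theorem and Markov's inequality, with probability at least $0.9$ over Step 4,
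$$\gamma\{|\Pi\,\Pi_WU_{\rho_+}\nabla F|>1/L\}\le10\delta^2.\tag{12}$$

**Directions in $W^\perp$.** The field $\varphi=\Pi_{W^\perp}\nabla F$ takes values in an orthogonal projection of $T$. By (10) and (T1), partition that set into at most $\exp(AL/\tau^2)\le p^{-K}$ cells of diameter at most $\tau/(2\sqrt L)$, with $K$ constant. Let $\psi$ be the conditional expectation of $\varphi$ given its cell. Then, almost everywhere,
$$|\psi|\le\Lambda,\qquad|\varphi-\psi|\le\frac\tau{2\sqrt L},$$
and $\mathbb E\psi\psi^\top\preceq\mathbb E\varphi\varphi^\top\preceq I/n_0$. Proposition 4.1, applied to $\psi/\Lambda$ with parameters $\rho_+,K,\kappa/4$, gives
$$\gamma\{|U_{\rho_+}\psi|>\Lambda/L\}\le p.\tag{13}$$

Now use $\nabla F=\Pi_W\nabla F+(\varphi-\psi)+\psi$. By (12) and (13), for small $\delta$ there is a set $S$ with
$$\gamma(S)\le2\delta/L^2,\qquad|\Pi U_{\rho_+}\nabla F|\le\frac\tau{\sqrt L}+\Lambda\mathbf 1_S.\tag{14}$$

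### E.4 Bound on the Violation Probability

Fix $\Pi$ satisfying (14). With $Z'$ an independent Gaussian vector, define
$$G(x)=\mathbb E\,U_{\rho_+}F\big(\Pi x+(I-\Pi)Z'\big).$$
Then $\mathbb EG=\mathbb EF$, the function $G$ is $\Lambda$-Lipschitz, and Jensen's inequality gives $G(x)\ge F(\rho_+\Pi x)$. Differentiating and using (14),
$$|\nabla G|\le a+R,\qquad a=\tau/\sqrt L,$$
for a function $R\ge0$ with $\mathbb ER\le2\Lambda\delta/L^2$.

Put $t=\mathbb EG+3\tau$, $\beta=L/\tau$, and $f=\exp(-\beta(t-G)_+)$. Suppose $\gamma(G\ge t)>\delta$, so that $\mathbb Ef>\delta$.

We have $|\nabla f|\le\beta f|\nabla G|\le\beta\Lambda$. Since $a\le\Lambda$ for small $\delta$, (T3) gives
$$\mathrm{Cov}(f,G)\le a\,\mathbb E|\nabla f|+\beta\Lambda\,\mathbb ER\le\beta a^2\,\mathbb Ef+2\beta\Lambda\,\mathbb ER\le\big(\tau+O(1/L)\big)\mathbb Ef.$$
On the other hand, $G\ge t-\beta^{-1}\log(1/f)$. Concavity of $u\mapsto u\log(1/u)$ gives
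$$\mathrm{Cov}(f,G)\ge3\tau\,\mathbb Ef-\beta^{-1}\,\mathbb Ef\,\log\frac1{\mathbb Ef}\ge2\tau\,\mathbb Ef.$$
These bounds are incompatible for small $\delta$. Hence $\gamma(G\ge t)\le\delta$, and by (11),
$$\mathbb P\big(F(\rho_+\Pi Z)\le1+4\tau\big)\ge1-\delta.\tag{15}$$

### E.5 Proofs of Theorem 4.3 and Corollary 4.4

By homogeneity of the gauge (4) about $z$,
$$F_0(x_0+\rho\Pi Z)=\frac{F(\rho_+\Pi Z)}{1+4\tau}.$$
So (15) gives the required satisfaction rate. The bounds on $y$ and $z$ give $|x_0|\le A$. For small $\delta$,
$$\dim\ker\Pi\le k_0+n\le\delta^{-\alpha(\rho)-3\kappa/4}.$$

The events used above fail with total probability at most $0.13$. As long as the preceding steps have succeeded, each step has expected cost $O(dnL)$. Stop the algorithm if it reaches the budget $d\,\delta^{-\alpha(\rho)-\kappa}$. By Markov's inequality this adds $o(1)$ to the failure probability. The remaining computation is linear algebra. This proves Theorem 4.3. ∎

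For Corollary 4.4, fix $0<\kappa<\alpha(\rho)$ and put $\delta=(B/d)^{-1/(\alpha(\rho)+\kappa)}$. Choose $\rho'>\rho$ with $\alpha(\rho')\le\alpha(\rho)+\kappa/4$. Run Algorithm 1 with parameters $\rho'$ and $\kappa/4$. Its cost is at most $B$. Since $B/d\le d$,
$$\dim\ker\Pi\le\delta^{-\alpha(\rho)-\kappa/2}=o(d).$$
Coupling the output with $Z$ and using (1),
$$W_2(P,P^*)\le(1-\rho')\sqrt d+\sqrt{\dim\ker\Pi}+A\le(1-\rho)\sqrt d.$$
Thus $\delta^*(B,d)\le(B/d)^{-1/(\alpha(\rho)+\kappa)}$.

Conversely, take $\delta=(2B/d)^{-1/(\alpha(\rho)-\kappa)}$. For large $B/d$ we have $d\ge B/d\ge AL^2$, so Theorem 3.2 requires cost at least $2B$. Hence $\delta^*(B,d)\ge\delta$. Letting $\kappa\to0$ and using $1/\alpha(\rho)=\rho^{-2}-1$ completes the proof. ∎
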